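# Multidimensional Contests with Heterogeneous Battles: Equilibrium and the Cost of Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with linear costs fight $n$ simultaneous Tullock battles for a fixed prize. Costs and discriminatory powers may differ across battles, and the prize may depend monotonically on *which* battles a player wins. A winner-take-all rule has a pure equilibrium for all costs if and only if every minimal winning set has total discriminatory power at most one. For $n\ge2$ and a common power $r$, the sharp bound guaranteeing a unique, pure equilibrium under every neutral rule is $1/\lceil n/2\rceil$ if all battles have the same cost ratio, and $1/(n-1)$ for arbitrary costs. When total power is at most one, the proportional effort loss from neutrality is at most the sum of two error probabilities, those of identifying the players from the battles in which each is favored. This bound is exact up to $O(n^{-1/2})$ if battles have comparable weights and none is nearly even or nearly certain.

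## 1 Introduction

Firms that compete on several technologies seldom have the same relative strength in each. An organizer who compares them can record which comparisons each firm wins, as well as how many. A prize rule may then use no names and still tell the firms apart: the one that wins on engines and loses on software is probably the engine maker.

Fan, Kuang, and Lu (2026, hereafter FKL) study $n$ identical Tullock battles with a prize that depends on the number of victories. They find that *neutrality*, the requirement that equal records earn equal prizes, has a benefit and a cost. It raises the discriminatory power up to which a pure equilibrium is guaranteed from $1/n$ to $1/\lceil n/2\rceil$. It also sacrifices up to half of total effort. We ask what remains of these two effects when a player's record can reveal who he is.

We allow battle-specific costs and powers, and any budget-balanced prize rule that is monotone in the set of battles won. Efforts then differ across battles, so the equilibrium problem no longer reduces to one dimension.

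Our first result settles that problem for each winner-take-all rule separately. A pure equilibrium exists for all costs exactly when the powers in every minimal winning set, of either player, sum to at most one. The equilibrium is then unique. The criterion covers weighted majorities, headstarts, and attack and defense of a network.

We then find the sharp guarantees for whole classes of rules. For all feasible rules, the powers must sum to at most one. For neutral rules, the same condition applies with the smallest power left out, so neutrality is worth exactly one battle. FKL's larger gain does not come from counting victories, however: with identical battles, it extends to every neutral rule. For a common power and $n\geq2$, the sharp bounds are as follows.

| Prize rules | Identical battles | Arbitrary costs |
|---|---|---|
| Neutral, count-dependent | $1/\lceil n/2\rceil$ (FKL) | $1/(n-1)$ (Theorem 2) |
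| All neutral rules | $1/\lceil n/2\rceil$ (Theorem 3) | $1/(n-1)$ (Theorem 2) |
| All feasible rules | $1/n$ (FKL and Theorem 2) | $1/n$ (Theorem 2) |

Our last result concerns effort when total power is at most one. Let $\varepsilon_i$ be the probability of mistaking one player for the other after seeing only the battles in which player $i$ is favored. Neutrality costs at most the fraction $\varepsilon_A+\varepsilon_B$ of maximal effort. This is asymptotically exact if battles have comparable weights and are bounded away from being even or certain. In such large contests, neutrality costs half of total effort when one player is favored everywhere, and almost nothing when each is favored in many battles.

**Related literature.** Snyder (1989) studies campaign spending across heterogeneous districts, Klumpp and Polborn (2006) identical districts under majority rule, and Clark and Konrad (2007) a defender who must win every battle. Kuang and Lu (2026) characterize mixed equilibria in FKL's neutral model, keeping identical battles and count-dependent prizes.

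The closest work on heterogeneous battles is Kuang, Lu, and Zhu (2026). Their players divide fixed budgets. They prove that the probability of meeting a count threshold is log-concave in the battle odds, and show that weighted majority may have no pure equilibrium. With costly effort, the relevant property is concavity, which we characterize for every winner-take-all rule. Our tool is a second-order form of Russo's (1981) formula for pivotal events.

From FKL we borrow the derivation of the equilibrium candidate and the idea of pairing an outcome with its reflection. The identity-dependent optimum is a weighted score with a headstart, as in the team contests of Feng, Jiao, Kuang, and Lu (2024). Deb and Pai (2017) show in auctions that symmetric rules can discriminate. Our construction uses the weighted votes of Nitzan and Paroush (1982).

## 2 Model

Risk-neutral players $A$ and $B$ simultaneously choose efforts in the battles $N=\{1,\dots,n\}$. Effort $x_{ij}\ge0$ in battle $j$ costs player $i$ the amount $c_{ij}x_{ij}$, where $c_{ij}>0$. He wins that battle with probability
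$$\frac{x_{ij}^{r_j}}{x_{Aj}^{r_j}+x_{Bj}^{r_j}},$$
or $1/2$ if both efforts are zero. Outcomes are independent given efforts. We call $r_j>0$ the *power* of battle $j$ and write $r(S)=\sum_{j\in S}r_j$. Battles are *identical* if neither $r_j$ nor $c_{Bj}/c_{Aj}$ depends on $j$.

**Prize allocation rules.** Player $i$ receives $v^i(S)$ if he wins exactly the battles in $S$. A rule is *feasible* if it satisfies the following assumption, which we maintain.

**Assumption 1.** *Each $v^i$ takes values in $[0,1]$ and is nondecreasing under inclusion, and $v^A(S)+v^B(N\setminus S)=1$ for all $S\subseteq N$.*

A rule is *neutral* if $v^A=v^B$, *count-dependent* if $v^i(S)$ depends only on $|S|$, and *winner-take-all* if its values are $0$ or $1$. In the last case, a *minimal winning set* of player $i$ is an inclusion-minimal $S$ with $v^i(S)=1$.

**Payoffs.** A player's payoff is his expected prize less his costs. Mixed strategies are arbitrary distributions on $\mathbb R_+^n$. A battle that never affects the prize attracts no effort in any equilibrium. When analyzing the equilibria of a given rule, we delete such battles.

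## 3 Pure-strategy equilibrium

### 3.1 The candidate and concavity

Fix a player with schedule $v$ who wins battle $j$ with probability $p_j\in(0,1)$. Put $q_j=1-p_j$ and $z_j=\ln(p_j/q_j)$. Let $X$ be the set he wins, $X_j$ the indicator of $j\in X$, and $W(p)=\mathbb E\,v(X)$. For $S\subseteq T$, let $P_T(S)=\Pr(X\cap T=S)$. Define
$$I_j(p)=\frac{\partial W}{\partial z_j}=p_jq_j\sum_{S\subseteq N\setminus\{j\}}\big[v(S\cup\{j\})-v(S)\big]P_{N\setminus\{j\}}(S)=\operatorname{Cov}(v(X),X_j).\tag{1}$$
This is positive for every battle that has not been deleted. By budget balance, it is the same for the two players at complementary probabilities. Let $\bar I_j$ be its value at
$$\bar p_{Aj}=\frac{c_{Bj}^{r_j}}{c_{Aj}^{r_j}+c_{Bj}^{r_j}},\qquad \bar p_{Bj}=1-\bar p_{Aj}.$$

**Proposition 1 (Candidate).** *(i) The only possible pure equilibrium is $x^*_{ij}=r_j\bar I_j/c_{ij}$. (ii) If each $x_i^*$ is the unique best response to the rival's candidate, then $x^*$ is the unique Nash equilibrium.*

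*Proof.* (i) No battle has exactly one active player, since he could lower his effort and still win it. Thus every $p_j$ is interior, and winning any battle has positive value. A battle with no active player is then impossible, because an arbitrarily small effort would secure it. The first-order conditions are $c_{Aj}x_{Aj}=r_jI_j=c_{Bj}x_{Bj}$. They fix the effort ratios, hence the probabilities, hence the efforts.

(ii) Strategies with infinite expected cost are never best responses. Adding the rival's expected cost to each payoff preserves best responses and makes the game constant-sum. Equilibria are therefore interchangeable, as in Klumpp and Polborn (2006). So every equilibrium strategy is a best response to the rival's candidate. ∎

Let $F_i(s)$ be player $i$'s expected prize when his effort in battle $j$ is $s_j\ge0$ times the rival's positive effort, so that $p_j=s_j^{r_j}/(1+s_j^{r_j})$. This function is continuous on $\mathbb R^n_+$. Define
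$$H_{jk}=\frac{\partial^2W}{\partial z_j\partial z_k},\qquad Q(u)=\sum_{j,k}H_{jk}u_ju_k .$$

**Lemma 1 (Concavity).** *Fix a rule and the powers. (i) A pure equilibrium exists for all costs if and only if $F_A$ and $F_B$ are concave. (ii) The equilibrium is unique and pure for all costs if, for both players,*
$$Q(u)<\sum_j I_ju_j^2/r_j\qquad\text{for all }p\in(0,1)^n\text{ and }u\ne0.\tag{2}$$

*Proof.* Let $\bar s_j=c_{-i,j}/c_{ij}$. Against the rival's candidate, player $i$'s payoff is $F_i(s)-\nabla F_i(\bar s)\cdot s$, and his own candidate is $s=\bar s$. It is a best response exactly when $F_i$ lies below its tangent plane at $\bar s$. As costs vary, $\bar s$ ranges over $(0,\infty)^n$. This proves (i).

The second derivative of $F_i$ in the direction $(s_ju_j/r_j)_j$ is $Q(u)-\sum_jI_ju_j^2/r_j$. Under (2), $F_i$ is therefore concave on $\mathbb R_+^n$ and strictly concave in the interior. The interior maximizer $\bar s$ is then the only maximizer, and Proposition 1(ii) applies. ∎

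### 3.2 Winner-take-all rules

**Theorem 1.** *Fix a winner-take-all rule and the powers. If $r(S)\le1$ for every minimal winning set $S$ of either player, the equilibrium is unique and pure for all costs. Otherwise there are costs for which no pure equilibrium exists.*

Necessity has a simple source. A very weak player who relies on winning all of $S$ spends about $r(S)$ times his expected prize at the candidate, so he withdraws if $r(S)>1$. The theorem says that no other deviation, however it mixes increases and cuts across battles, requires a stricter bound.

Let $D(X)$ be the set of *pivotal* battles, those whose reversal alone would change the winner.

**Lemma 2.** *Under a winner-take-all rule,*
$$Q(u)=\mathbb E\Big[v(X)\Big(\sum_{j\in D(X)}q_ju_j\Big)^2\Big]-\mathbb E\Big[(1-v(X))\Big(\sum_{j\in D(X)}p_ju_j\Big)^2\Big].$$

*Proof.* By monotonicity, the winner has won every pivotal battle. Hence (1) gives
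$$I_j=q_j\Pr(v(X)=1,\ j\in D(X))=p_j\Pr(v(X)=0,\ j\in D(X)).\tag{3}$$
Since $H_{jj}=(q_j-p_j)I_j$, the diagonal coefficients agree.

For $j\ne k$, fix the other outcomes. The mixed difference of $v$ in $j$ and $k$ is $1$ if the player needs both battles, $-1$ if he needs at least one and either suffices, and $0$ otherwise. Let $\alpha$ and $\gamma$ be the probabilities of the first two cases. Then $H_{jk}=p_jq_jp_kq_k(\alpha-\gamma)$. The probability that he wins the prize with both battles pivotal is $p_jp_k\alpha$. The probability that he loses it with both pivotal is $q_jq_k\gamma$. So the off-diagonal coefficients agree as well. ∎

We now prove Theorem 1. If $v(X)=1$, then $X$ contains a minimal winning set, and that set contains $D(X)$. Thus $r(D(X))\le1$. Drop the second term in Lemma 2, and apply the Cauchy–Schwarz inequality and then (3):
$$Q(u)\le\mathbb E\Big[v(X)\,r(D(X))\sum_{j\in D(X)}\frac{q_j^2u_j^2}{r_j}\Big]\le\sum_j\frac{q_jI_ju_j^2}{r_j}.\tag{4}$$
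Because $q_j<1$, this gives (2).

Conversely, let $S$ be a minimal winning set of player $i$ with $r(S)>1$. Set $s_j=\tau$ on $S$ and $s_j=0$ elsewhere. Then
$$F_i(s)=\prod_{j\in S}\frac{\tau^{r_j}}{1+\tau^{r_j}},$$
which is positive for $\tau>0$ and is $o(\tau)$ as $\tau\downarrow0$. So $F_i$ is not concave, and Lemma 1(i) completes the proof.

**Applications.** With a common power, the criterion is $r\le1/L$, where $L$ is the largest size of a minimal winning set.

- Simple majority with odd $n$ has $L=(n+1)/2$. FKL's bound thus holds for this rule under arbitrary battle-specific costs.
- Suppose $A$ must win every link on some path between two nodes of a network. Then $L$ is the largest size of a simple path between them or of a minimal cut separating them.
- Treat the 2024 Electoral College as 51 indivisible units, with ties going to a fixed party. The 40 smallest units hold exactly 270 votes, so $L=40$.

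The bound need not fall like $1/n$. Following Erdős and Lovász (1975), take $2L-2$ core battles, and add one tie-breaking battle for each unordered equal split of the core. A core majority wins; a tied core is decided by the battle attached to the realized split. This rule is neutral, every battle matters, and all minimal winning sets have size $L$. It has $n=2L-2+\frac12\binom{2L-2}{L-1}$ battles, so its bound is $(2+o(1))/\log_2n$.

No winner-take-all rule in which all $n$ battles matter does asymptotically better. By Simon (1983), a Boolean function that depends on all $n$ variables has an input with at least $(\frac12-o(1))\log_2n$ pivotal variables, and $|D(X)|\le L$.

### 3.3 Sharp bounds for arbitrary costs

We now allow the prize to be shared.

**Theorem 2.** *(i) The equilibrium is unique and pure for every feasible rule and all costs if and only if $r(N)\le1$.*

*(ii) For $n\ge2$, it is unique and pure for every neutral rule and all costs if and only if*
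$$r(N)-\min_jr_j\le1.$$

*In each part, if the inequality fails, some count-dependent rule in the class has no pure equilibrium for some costs.*

The rule behind necessity in (ii) splits the prize unless one player wins every battle. A player who is almost sure to win one battle is almost sure of half the prize, and needs all the other battles to get more. The lopsided battle acts as a name tag, turning a neutral rule on $n$ battles into an identity-dependent rule on $n-1$.

We now prove Theorem 2.

*Part (i).* Write $v=\int_0^1\mathbf 1\{v>\lambda\}\,d\lambda$. If $r(N)\le1$, each integrand satisfies $Q(u)\le\sum_jq_jI_ju_j^2/r_j$ by (4). Both sides are linear in the schedule, so $v$ satisfies (2). If $r(N)>1$, apply Theorem 1 to the rule under which $B$ must win every battle.

*Part (ii), necessity.* The rule described above has $F_i=\frac12\big(1-\prod_jq_j+\prod_jp_j\big)$. Let battle $k$ have the smallest power, and let $s_k\to\infty$. If $F_i$ is concave, so is its limit $\frac12+\frac12\prod_{j\ne k}p_j$. As in Theorem 1, this requires $r(N\setminus\{k\})\le1$.

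*Part (ii), sufficiency.* Deleting battles preserves the hypothesis. If only one battle remains, its power is at most one and part (i) applies. So let $n\ge2$.

For $S\subseteq N\setminus\{j\}$, let $S'=N\setminus(S\cup\{j\})$. Neutrality implies that battle $j$ adds the same amount to $S$ as to $S'$. Hence
$$I_j=\tfrac12\sum_{S\subseteq N\setminus\{j\}}\big[v(S\cup\{j\})-v(S)\big]G_{jS},\tag{5}$$
where
$$G_{jS}(p)=p_jq_j\big[P_{N\setminus\{j\}}(S)+P_{N\setminus\{j\}}(S')\big].$$

Fix $j$ and $S$. For $k\ne j$, let $a_k=p_k$ if $k\in S$, and $a_k=q_k$ otherwise. Put $\pi=\prod a_k/\big(\prod a_k+\prod(1-a_k)\big)$. Then
$$\Big|\frac{\partial\ln G_{jS}}{\partial z_k}\Big|=|\pi-a_k|\quad(k\ne j),\qquad \Big|\frac{\partial\ln G_{jS}}{\partial z_j}\Big|=|q_j-p_j|<1.$$
We claim that
$$\sum_{k\ne j}\big(1-|\pi-a_k|\big)\ge1.\tag{6}$$
This is immediate if some $a_k=\pi$, which is always so for $n=2$. If $a_k<\pi<a_l$, the terms $k$ and $l$ already sum to at least one. Otherwise, after exchanging $S$ and $S'$ if necessary, $\pi$ exceeds every $a_k$. The odds of $\pi$ are the product of the odds of the $a_k$. So for each $k$ there is an $l\neq k$ with $a_l>1/2$. At least two of the $a_k$ therefore exceed $1/2$, and each contributes more than $1/2$ to (6).

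By (6), $\sum_kr_k|\partial\ln G_{jS}/\partial z_k|<r(N)-\min_kr_k\le1$. The coefficients in (5) are nonnegative, so $\sum_kr_k|H_{jk}|<I_j$. Writing $u_j=r_j\xi_j$ and using $|\xi_j\xi_k|\le(\xi_j^2+\xi_k^2)/2$, we obtain
$$Q(u)\le\sum_jr_j\xi_j^2\sum_kr_k|H_{jk}|<\sum_jI_ju_j^2/r_j .$$
This is (2), and Theorem 2 is proved.

### 3.4 Identical battles

**Theorem 3.** *If battles are identical and $r\le1/\lceil n/2\rceil$, the equilibrium is unique and pure under every neutral rule and every cost ratio.*

The bound is sharp. For $r>1/\lceil n/2\rceil$, majority rule with ties split equally has no pure equilibrium at sufficiently large cost ratios (FKL, Proposition 3).

The earlier methods do not reach this result. Payoffs need not be concave when $r>1/(n-1)$, and equalizing efforts across battles need not help when the rule treats battles differently. We show instead that every deviation can be improved by pulling back its largest increase or its deepest cut.

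**Lemma 3.** *Let $h=\lceil n/2\rceil$, $w\in(0,1)$, and $\mathbf w=(w,\dots,w)$. For $p\in(0,1)^n$ with $p\ne\mathbf w$, put $y_j=\frac{p_j/q_j}{w/(1-w)}$. At least one of the following holds.*

*(U) $\max_ky_k>1$, and $G_{jS}(p)<y_j^hG_{jS}(\mathbf w)$ for every $j$ attaining the maximum and all $S\subseteq N\setminus\{j\}$.*

*(D) $\min_ky_k<1$, and $G_{jS}(p)>y_j^hG_{jS}(\mathbf w)$ for every $j$ attaining the minimum and all $S\subseteq N\setminus\{j\}$.*

Appendix A.1 proves the lemma. To deduce Theorem 3, note first that deleting battles preserves its hypotheses. Fix a player, whose candidate winning probability $w$ is the same in every battle. If he multiplies his candidate effort in battle $j$ by $t_j$, then $y_j=t_j^r$. His payoff $U(t)=W(p(t))-r\sum_jt_j\bar I_j$ satisfies
$$\frac{\partial U}{\partial\ln t_j}=r\big[I_j(p(t))-t_j\bar I_j\big].$$

Let $t\ne\mathbf 1$ be positive. In case (U), (5) gives $I_j(p(t))<t_j^{rh}\bar I_j\le t_j\bar I_j$ for some $t_j>1$. In case (D), it gives $I_j(p(t))>t_j^{rh}\bar I_j\ge t_j\bar I_j$ for some $t_j<1$. Either way, moving one coordinate slightly toward $1$ strictly raises $U$. Thus $\mathbf 1$ is the unique maximizer on every box $K_\eta=[\eta,1/\eta]^n$ with $0<\eta<1$.

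It remains to treat zero efforts. Let $\bar U<U(\mathbf 1)$ be the maximum of $U$ on the boundary of $K_{1/2}$. For $\eta<1/2$, the same improvement shows that every maximizer on $K_\eta\setminus\operatorname{int}K_{1/2}$ lies on that boundary. Hence $U\le\bar U$ at all positive $t\notin K_{1/2}$. By continuity, this also holds at every $t$ with a zero coordinate. The candidate is therefore the unique best response, and Proposition 1(ii) completes the proof.

## 4 Optimal prize design

The organizer maximizes total equilibrium effort. Throughout this section $r(N)\le1$, so every feasible rule has a unique equilibrium.

### 4.1 Identity-dependent design

Let $X$ now be the set that $A$ wins in equilibrium. Its distribution does not depend on the rule. Define
$$\omega_j=r_j\big(c_{Aj}^{-1}+c_{Bj}^{-1}\big),\qquad Z=\sum_j\omega_j(X_j-\bar p_{Aj}).$$
By (1) and Proposition 1, total effort is
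$$\mathbf{TE}(v)=\sum_j\omega_j\bar I_j=\mathbb E\big[v^A(X)Z\big].$$
Write $Z^\pm=\max\{\pm Z,0\}$. Total effort is maximized by the rule $(f^A,f^B)$ that gives $A$ the prize if $Z>0$ and gives it to $B$ otherwise. This is a weighted score with a headstart, and it yields $\mathbf{TE}^*_{\rm ID}=\mathbb EZ^+=\mathbb EZ^-$. Any other rule falls short by
$$\mathbf{TE}^*_{\rm ID}-\mathbf{TE}(v)=\mathbb E\big[(1-v^A(X))Z^+\big]+\mathbb E\big[v^A(X)Z^-\big].\tag{7}$$

### 4.2 The cost of neutrality

Let $\rho$ be the ratio of maximal effort under neutral rules to $\mathbf{TE}^*_{\rm ID}$. Let $N_i=\{j:\bar p_{ij}>1/2\}$ be the battles in which player $i$ is favored.

Suppose that an observer sees which battles in $N_i$ a randomly chosen player has won, and must guess whether that player is $A$ or $B$. His smallest possible error probability is
$$\varepsilon_i=\tfrac12\sum_{S\subseteq N_i}\min\big\{P_{N_i}(S),\,P_{N_i}(N_i\setminus S)\big\}.$$
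In particular, $\varepsilon_i=1/2$ if $N_i$ is empty. Let $\bar\omega=\max_j\omega_j$.

**Theorem 4.** *Suppose $r(N)\le1$.*

*(i) $1-\rho\le\min\{1/2,\ \varepsilon_A+\varepsilon_B\}$.*

*(ii) If $|\bar p_{Aj}-1/2|\ge\delta>0$ for all $j$, then*
$$1-\rho\ge\varepsilon_A+\varepsilon_B-\frac{\bar\omega}{2\delta^2\,\mathbf{TE}^*_{\rm ID}}.$$

*(iii) If also $\delta\le\bar p_{Aj}\le1-\delta$ and $\omega_j\ge\delta\bar\omega$ for all $j$, then $1-\rho=\varepsilon_A+\varepsilon_B+O(n^{-1/2})$, with a constant that depends only on $\delta$.*

The rule behind the bound $\varepsilon_A+\varepsilon_B$ holds one weighted vote among the battles in $N_A$ and another among those in $N_B$. A player who carries both takes the prize. If they split, the player who carried $N_A$ is treated as $A$, and the headstart rule is applied.

We now prove part (i). Give battle $j$ the voting weight $|\ln(\bar p_{Aj}/\bar p_{Bj})|$. Let $a(S)$ equal $1$, $1/2$, or $0$ according as $S$ holds more than, exactly, or less than half the weight in $N_A$. Define $b(S)$ likewise for $N_B$. These votes are likelihood-ratio tests, so
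$$\mathbb E[1-a(X)]=\varepsilon_A,\qquad \mathbb E\,b(X)=\varepsilon_B.$$
Set
$$v=ab+a(1-b)f^A+(1-a)bf^B .$$
The right side is nondecreasing in each of $a,b,f^A,f^B\in[0,1]$, so $v$ is monotone. Passing from $S$ to $N\setminus S$ replaces $(a,b,f^A,f^B)$ by $(1-a,1-b,1-f^B,1-f^A)$. Hence $v(S)+v(N\setminus S)=1$, and $v$ defines a neutral rule.

If $Z>0$, then $v(X)\ge a(X)$. If $Z<0$, then $v(X)\le b(X)$. By Harris's (1960) inequality, an increasing and a decreasing function of independent variables have nonpositive covariance. The shortfall (7) is therefore at most
$$\mathbb E[(1-a(X))Z^+]+\mathbb E[b(X)Z^-]\le(\varepsilon_A+\varepsilon_B)\,\mathbf{TE}^*_{\rm ID}.$$
Finally, the neutral rule $(f^A+f^B)/2$ retains at least half of $\mathbf{TE}^*_{\rm ID}$, because $\mathbb E[f^B(X)Z]\ge0$ by the same inequality. This proves (i). Appendix A.2 proves (ii) and (iii).

**Implication.** Bounding each minimum by a geometric mean gives, under the hypothesis of (ii),
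$$\varepsilon_i\le\tfrac12\prod_{j\in N_i}2\sqrt{\bar p_{Aj}\bar p_{Bj}}\le\tfrac12e^{-2\delta^2|N_i|}.\tag{8}$$
Consider large contests that satisfy (iii). If $A$ is favored everywhere, the loss tends to $1/2$. If $B$ is favored in a single battle, which he wins with probability $q$, the loss tends to $1-q$. If each player is favored in many battles, the loss is exponentially small in the size of the smaller group.

**Example 1 (Four battles).** Let $r\le1/4$. Let $(c_{Aj},c_{Bj})=(1,9^{1/r})$ in the first three battles, with these costs reversed in the fourth. Then $\bar p_A=(0.9,0.9,0.9,0.1)$ and the weights $\omega_j$ are equal. Measure effort in units of this weight.

The identity-dependent optimum requires three victories from $A$ and yields $0.22356$. The best neutral count-dependent rule is majority with ties split equally. It yields $0.135$, or $60.4\%$ of the optimum. Giving a tie to the winner of the fourth battle is also neutral, and yields $0.2214$, or $99.0\%$.

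## 5 Concluding remarks

Both effects of neutrality depend on how little the battles reveal about identity. A single lopsided battle can remove nearly all of its benefit for equilibrium existence. A single battle that strongly favors the weaker player can remove most of its cost in effort.

The existence results also apply when players divide fixed budgets $M_A$ and $M_B$. Set $c_{ij}=\lambda/M_i$. Then $\bar I_j$ does not depend on $\lambda$, and at $\lambda=\sum_jr_j\bar I_j$ the candidate spends exactly the budgets. If it is an equilibrium of our game, it is one of the budget game. Theorems 1 and 3 thus give sufficient conditions for a pure equilibrium in weighted-majority Blotto games.

Two limitations remain. With $r(N)\le1$, keeping all battles away from even requires cost ratios that grow exponentially in $n$. Battle-specific biases, which amount to a change of effort units, can play the same role. Also, we have not determined the sharp neutral bound for a common cost ratio with unequal powers, where Theorem 2 supplies only a sufficient condition.

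## Appendix A. Remaining proofs

### A.1 Proof of Lemma 3

**Notation.** Let $\ell=1-w$ and $M=\max\{w,\ell\}$. Put
$$y_+=\max\{1,\max_ky_k\},\qquad y_-=\max\{1,1/\min_ky_k\},$$
$$\beta_+=\ell+wy_+,\qquad \beta_-=\frac{y_-}{\ell y_-+w}.$$
Then $1\le\beta_\pm\le y_\pm$, and $\beta_\pm>1$ exactly when $y_\pm>1$. At least one of $\beta_+$ and $\beta_-$ exceeds one.

Every $p_k$ lies in $[w^-,w^+]$, where the endpoints and their complements are
$$w^+=wy_+/\beta_+,\quad \ell^+=\ell/\beta_+,\qquad w^-=w\beta_-/y_-,\quad \ell^-=\ell\beta_- .$$
Consequently
$$\frac{w^+\ell^+}{w\ell}=\frac{y_+}{\beta_+^2},\qquad\frac{w^-\ell^-}{w\ell}=\frac{\beta_-^2}{y_-}.\tag{9}$$
We use three elementary identities:
$$\beta_+-\sqrt{y_+}=(\sqrt{y_+}-1)(w\sqrt{y_+}-\ell),\tag{10}$$
$$y_-/\beta_--\sqrt{y_-}=(\sqrt{y_-}-1)(\ell\sqrt{y_-}-w),\tag{11}$$
$$\beta_->w/\ell\iff\ell\sqrt{y_-}>w.\tag{12}$$
Also $w^+\le M\sqrt{y_+}$. This follows from (10) if $w\ge\ell$, and from $\beta_+\ge w(1+y_+)\ge2w\sqrt{y_+}$ otherwise.

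Write $n-1=2g+\chi$, where $g=h-1$ and $\chi\in\{0,1\}$. Fix $j$ and $S$, and let
$$\Phi(p)=P_{N\setminus\{j\}}(S)+P_{N\setminus\{j\}}(S'),\qquad \phi(\alpha,\gamma)=\alpha^{|S|}\gamma^{|S'|}+\alpha^{|S'|}\gamma^{|S|}.$$
The function $\phi$ is nondecreasing in both arguments. We have $\Phi(\mathbf w)=\phi(w,\ell)$ and
$$\phi(w^-,\ell^+)\le\Phi(p)\le\phi(w^+,\ell^-).$$
Let $d=\big||S|-|S'|\big|$, which has the parity of $\chi$. Then
$$\phi(\alpha,\gamma)=(\alpha\gamma)^g(\alpha+\gamma)^\chi\,\psi\Big(\frac{\max\{\alpha,\gamma\}}{\sqrt{\alpha\gamma}}\Big),\tag{13}$$
where $\psi(e^\theta)=2\cosh(d\theta)$ if $\chi=0$, and $\psi(e^\theta)=\cosh(d\theta)/\cosh\theta$ if $\chi=1$. In both cases $\psi$ is nondecreasing on $[1,\infty)$, with $\psi(1)=2-\chi$.

The three cases below do not depend on $j$ or $S$.

**Case 1: $\beta_-\le\beta_+$ and $\ell^-\le M\sqrt{y_+}$.** Here $\beta_+>1$. Put
$$\gamma=\min\{\ell\beta_+,M\sqrt{y_+}\},\qquad \alpha=w\ell y_+/\gamma.$$
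Then $\gamma\ge\ell^-$ and $\alpha\ge w^+$.

If $\gamma=\ell\beta_+$, then $\alpha=w^+$ and $\alpha+\gamma=1+\ell^+(\beta_+^2-1)<\beta_+^2$. Otherwise $\alpha=(1-M)\sqrt{y_+}$ and $\alpha+\gamma=\sqrt{y_+}\le\ell\beta_+/M<\beta_+^2$. In both subcases $\max\{\alpha,\gamma\}\le M\sqrt{y_+}$, so the argument of $\psi$ at $(\alpha,\gamma)$ is at most its argument at $(w,\ell)$. By (13),
$$\Phi(p)\le\phi(\alpha,\gamma)<y_+^g\beta_+^2\,\Phi(\mathbf w).$$
Together with (9), this gives (U).

**Case 2: $\beta_->\beta_+$ and $\max\{w^-,\ell/\beta_-\}\ge M/\sqrt{y_-}$.** Here $\beta_->1$. Put $\alpha=w^-$ and $\gamma=\ell/\beta_-\le\ell^+$. Then
$$\alpha\gamma=w\ell/y_-,\qquad \alpha+\gamma=1-\ell^-(1-\beta_-^{-2})>\beta_-^{-2}.$$
The argument of $\psi$ at $(\alpha,\gamma)$ is at least its argument at $(w,\ell)$. By (13),
$$\Phi(p)\ge\phi(\alpha,\gamma)>y_-^{-g}\beta_-^{-2}\,\Phi(\mathbf w).$$
Together with (9), this gives (D).

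**Case 3: neither of the above.** Let $R=M/(1-M)\ge1$. We first show that
$$\beta_->R\qquad\text{and}\qquad y_-y_+/\beta_+^2>R.\tag{14}$$

- *Suppose $w\le\ell$.* By (11), $\beta_-\le\sqrt{y_-}$, so the second condition of Case 2 holds. Hence $\beta_-\le\beta_+$, and the failure of Case 1 gives $\sqrt{y_+}<\beta_-\le\beta_+$. By (10), $\sqrt{y_+}>R$, so $\beta_->R$. Moreover $\beta_+/y_+=w+\ell/y_+<1/R$ and $y_-\ge\beta_-^2>y_+$. Thus $y_-y_+/\beta_+^2>R^2$.
- *Suppose $w>\ell$ and $\beta_-\le\beta_+$.* The failure of Case 1 gives $\beta_->R\sqrt{y_+}\geq R$. By (12) and (11), $y_-\ge\beta_-^2>R^2y_+$. Thus $y_-y_+/\beta_+^2\ge y_-/y_+>R^2$.
- *Suppose $w>\ell$ and $\beta_->\beta_+$.* The failure of Case 2 gives $w^-<w/\sqrt{y_-}$, that is, $\beta_-<\sqrt{y_-}$. By (11) and (12), $\beta_->R$. Thus $y_-y_+/\beta_+^2\ge y_-/\beta_+>\beta_->R$.

Since $w\ell R=M^2$, (9) and (14) show that $w^-\ell^-$ and $w^+\ell^+$ are both at least $M^2/y_-$. Every $p_k$ therefore lies in $[\eta,1-\eta]$, where $\eta\le 1/2$ solves $\eta(1-\eta)=M^2/y_-$.

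The function $\Phi$ is affine in each coordinate, so its minimum on this cube is attained at a vertex. There it has the form (13) with $(\alpha,\gamma)=(\eta,1-\eta)$, possibly for another $d$. Hence
$$\Phi(p)\ge(2-\chi)(M^2/y_-)^g.$$
On the other hand,
$$\Phi(\mathbf w)=(w\ell)^{(n-1-d)/2}(w^d+\ell^d)\le(2-\chi)M^{2g},$$
where for $\chi=1$ we use $w^d+\ell^d\le M^{d-1}$. So $\Phi(p)\ge y_-^{-g}\Phi(\mathbf w)$. Since $\beta_->1$, (9) gives (D). ∎

### A.2 Proof of Theorem 4(ii) and (iii)

*Part (ii).* Let $v$ be neutral. The hypothesis gives $N=N_A\cup N_B$. Label the battles in $N_A$ as $1,\dots,K$. For $0\le j\le K$, let $\mathcal F_j$ record the outcomes in $N_B$ and in battles $1,\dots,j$.

Put $m_j=\mathbb E[Z^-\mid\mathcal F_j]$. Let $u_j\in[0,1]$ be $A$'s expected prize given $\mathcal F_j$ *if the remaining battles were decided by fair coins*. With $\theta=\bar\omega/(4\delta)$, we show by backward induction that
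$$\mathbb E[v(X)Z^-\mid\mathcal F_j]\ge u_jm_j-\theta.\tag{15}$$

This is clear for $j=K$. Assume it for some $j\geq1$, and condition on $\mathcal F_{j-1}$. If $m_{j-1}\le\theta$, the right side of (15) at $j-1$ is nonpositive, and there is nothing to prove.

Suppose then that $m_{j-1}>\theta$. Write $p=\bar p_{Aj}$ and $q=1-p$. According as $A$ wins or loses battle $j$, the pair $(u_j,m_j)$ equals
$$(u_{j-1}+\Gamma,\ m_{j-1}-q\Delta)\quad\text{or}\quad(u_{j-1}-\Gamma,\ m_{j-1}+p\Delta).$$
Here $\Gamma\ge0$ because $v$ is monotone. Also $0\le\Delta\le\bar\omega$, because $Z^-$ is nonincreasing and 1-Lipschitz in $Z$. Therefore
$$\mathbb E[u_jm_j\mid\mathcal F_{j-1}]=u_{j-1}m_{j-1}+\Gamma\big[(p-q)m_{j-1}-2pq\Delta\big].$$
The bracket is nonnegative, since $(p-q)m_{j-1}\ge2\delta\theta=\bar\omega/2\ge2pq\Delta$. This proves (15).

Now $u_0$ is a function of $S=X\cap N_B$, and neutrality gives $u_0(S)+u_0(N_B\setminus S)=1$. Pairing $S$ with $N_B\setminus S$ shows that $\mathbb Eu_0\ge\varepsilon_B$. The outcomes in $N_B$ move $Z$ by at most $|N_B|\bar\omega$, so $m_0\ge(\mathbb EZ^--|N_B|\bar\omega)^+$. Taking expectations in (15) at $j=0$ gives
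$$\mathbb E[v(X)Z^-]\ge\varepsilon_B\,\mathbb EZ^--\bar\omega\Big(|N_B|\varepsilon_B+\frac1{4\delta}\Big).$$
By (8), $|N_B|\varepsilon_B\le1/(4e\delta^2)$. Since $\delta\le1/2$, we also have $1/(4\delta)\le1/(8\delta^2)$. Hence
$$\mathbb E[v(X)Z^-]\ge\varepsilon_B\,\mathbf{TE}^*_{\rm ID}-\frac{\bar\omega}{4\delta^2}.$$

Exchanging the players replaces $Z$ by $-Z$ and $v(X)$ by $1-v(X)$. It yields
$$\mathbb E[(1-v(X))Z^+]\ge\varepsilon_A\,\mathbf{TE}^*_{\rm ID}-\frac{\bar\omega}{4\delta^2}.$$
Adding the two bounds and using (7) proves (ii).

*Part (iii).* The hypotheses give $\sigma^2=\mathbb EZ^2\ge n\delta^3\bar\omega^2/2$. Independence gives $\mathbb EZ^4\le3\sigma^4+\bar\omega^2\sigma^2$. By Hölder's inequality,
$$2\,\mathbf{TE}^*_{\rm ID}=\mathbb E|Z|\ge\frac{\sigma^3}{\sqrt{\mathbb EZ^4}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+\bar\omega^2}}.$$
The last expression is at least $\bar\omega\sqrt n$ times a positive constant that depends only on $\delta$. Parts (i) and (ii) now give the result. ∎
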